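\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\mv}{\mathbf{m}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\xm}{\mathbf{x}_{\mathrm{mmse}}}
\newcommand{\Ft}{\widetilde{F}}

\begin{document}
\title{Near-MMSE Estimation for Any Matrix and Any Bounded Prior at Small Constant Per-Symbol SNR}
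\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate message passing with unitary transformation (UT-AMP) estimates $\x$ from a noisy version of $\A\x$ for matrices on which AMP diverges. We ask how close a fast algorithm can come to the minimum mean square error (MMSE) estimate when the matrix is arbitrary and the priors are not Gaussian. We assume independent priors on $[-1,1]$ and a per-symbol signal-to-noise ratio (SNR) of at most $\rho$, where $\rho$ is below a small absolute constant. We develop a randomized variant of UT-AMP in which the weak rows of the transformed model are processed by Gibbs sweeps. For every fixed $\rho$ it runs in polynomial time and, for any matrix and any observation, returns the MMSE estimate with mean square error at most $e^{-c/\rho}$ per symbol. This bound involves neither the dimensions nor the singular values. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm can guarantee $e^{-C/\rho}$, so the exponent is optimal up to a constant factor. For data drawn from the model, a number of sweeps independent of the matrix and its size suffices. The main step shows that the density of the observation is log-concave up to an error of $e^{-c/\rho}$ per symbol in its logarithm.
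\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} problems in detection, equalization and compressive sensing ask for the MMSE estimate $\xm=\E[\x|\y]$ in the model
\begin{equation}
\y=\A\x+\mathbf{n}. \label{model}
\end{equation}
Here $\A$ is a known real $M\times N$ matrix with columns $\av_i$, the elements $x_i\sim p_i$ are independent, and $\mathbf{n}\sim\mathcal{N}(\mathbf{0},\sigma^2\mathbf{I})$. Approximate message passing (AMP) \cite{dmm} is very effective for large i.i.d. matrices. For other matrices its stability is limited by the largest singular value \cite{rsfs}. Guo and Xi \cite{gx} proposed to run AMP after multiplying (\ref{model}) by the transposed left singular matrix of $\A$. They showed that the resulting UT-AMP converges for every $\A$ under Gaussian priors (their calculation uses a common prior variance). They left open the case of generic priors, and suggested combining the transformation with the sequential updates of swept AMP \cite{swamp}.

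Convergence is only part of the difficulty. Vector AMP \cite{vamp} has an exact performance analysis for rotationally invariant random matrices. ADMM-GAMP \cite{admm} converges for any matrix under strictly convex smooth penalties, but its limit is a local minimum of an approximate free energy, which need not be close to $\xm$.

Guarantees against the true posterior are available from the theory of spin systems. Let $\Hm=\A^T\A/\sigma^2$ and consider binary symbols. Gibbs sampling mixes rapidly if the spectrum of $\Hm$ has width less than one \cite{bb,ekz,ei}, and approximate sampling is NP-hard for any larger width \cite{gkk}. Koehler, Lee and Risteski \cite{klr} allow large eigenvalues at a cost exponential in their sum. Mikulincer and Sohn \cite{ms} obtain rapid mixing with one delocalized eigenvalue as large as $N^{1-\epsilon}$. Guo, Spielman and Zhang \cite{gsz} give a spectral criterion on the entrywise hyperbolic tangent of the interaction. By the Schur product bound, it applies when $\rho=\max_iH_{ii}$ and $\rho^2\|\Hm\|$ are small. Mean-field analyses \cite{mf} require the squared off-diagonal entries of $\Hm$ to sum to $o(N)$. Each of these results restricts $\A$ beyond the lengths of its columns.

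In this work we restrict only the column lengths. We assume that
\begin{equation}
\operatorname{supp}p_i\subset[-1,1],\qquad \|\av_i\|^2/\sigma^2\le\rho\le\rho_0\qquad\text{for all }i, \label{assume}
\end{equation}
where $\rho_0$ is a small absolute constant. Thus $\rho$ bounds the per-symbol SNR and may stay fixed as $N$ grows. The matrix may be non-zero mean, rank-deficient, column-correlated or ill-conditioned, and $\|\Hm\|$ may be as large as $\rho N$. The priors may be discrete or sparse. We show that, unless $\mathrm{NP}=\mathrm{RP}$, the smallest worst-case value of $\E\|\hat\x-\xm\|^2/N$ attainable in polynomial time under (\ref{assume}) is
\begin{equation*}
\exp(-\Theta(1/\rho)).
\end{equation*}
The upper bound is attained by a variant of UT-AMP, which we call sampled UT-AMP. For comparison, the linear MMSE estimator has an error of order $\rho^3$ already for uniform binary symbols and $\Hm=\rho\mathbf{I}$.

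The analysis compares the log-evidence with the solution of a parabolic equation on $\mathbb{C}^M$. The ingredients that we borrow are complex-valued diffusions \cite{parisi}, the control representation of exponential integrals \cite{bd}, the monotonicity method for forward-backward equations \cite{hp}, and entropic independence \cite{ei}. That a slowly mixing chain can still solve an inference problem is the theme of \cite{lsd}.

Notations: Vectors and matrices are bold. Elementwise multiplication and division are written $\cdot$ and $./$, and $\|\cdot\|$ is the Euclidean or spectral norm. For a measure $\nu$, $\nu(\phi)=\int\phi\,d\nu$. Relative entropy is denoted by $\KL$, and $\iota=\sqrt{-1}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. After dividing (\ref{model}) by $\sigma$, we take $\sigma=1$. We put $\kappa=1+\|\A\|^2$, so that $\kappa\le1+\rho N$.

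\section{UT-AMP and Gibbs Sweeps}
We first recall the two components of our algorithm. Let $\A=\mathbf{U}\bm{\Lambda}\mathbf{V}$ be a singular value decomposition (SVD) with singular values $\lambda_k$. UT-AMP works with the equivalent model
\begin{equation}
\rv=\mathbf{U}^T\y=\bm{\Lambda}\mathbf{V}\x+\mathbf{U}^T\mathbf{n}. \label{ut}
\end{equation}
Given an estimate $\x$ and a scalar $\tau_x$, its linear stage updates a residual vector $\sv$ by
\begin{equation}
\bm{\tau}_p=\tau_x\bm{\Lambda}\bm{\Lambda}^T\mathbf{1},\qquad
\mathbf{p}=\bm{\Lambda}\mathbf{V}\x-\bm{\tau}_p\cdot\sv,\qquad
\sv\leftarrow(\rv-\mathbf{p})./(\bm{\tau}_p+\mathbf{1}). \label{linear}
\end{equation}
A scalar denoiser then produces the next estimate.

The second component is the Gibbs sampler in Algorithm 1. Its target is the law proportional to $\exp(\mathbf{b}^T\x-\x^T\Hm\x/2)\prod_ip_i(dx_i)$. For $\Hm=\A^T\A$ and $\mathbf{b}=\A^T\y$ this is the posterior of (\ref{model}), which we denote by $\mu$. A sweep consists of $N$ updates. It costs $O(N^2)$ operations and $N$ scalar draws, which we assume to be available.

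\begin{algorithm}
\caption{$\mathrm{Sweep}(\Hm,\mathbf{b},L)$}
Draw the $x_i$ independently from the laws proportional to $e^{b_ix}p_i(dx)$.

Repeat $LN$ times

1. Choose $i$ uniformly from $\{1,\dots,N\}$.

2. Redraw $x_i$ from the law proportional to $\exp\big((b_i-\sum_{j\ne i}H_{ij}x_j)x-H_{ii}x^2/2\big)p_i(dx)$.

Return $\x$.
\end{algorithm}

\section{Sampled UT-AMP and Its Convergence}
\subsection{Derivation of Sampled UT-AMP}
Fix an accuracy parameter $\epsilon$. Call row $k$ of (\ref{ut}) \emph{strong} if $\lambda_k^2>1/\epsilon$, and \emph{weak} otherwise. Let $(\A_s,\rv_s)$ and $(\A_w,\rv_w)$ collect the strong and the weak rows of $(\bm{\Lambda}\mathbf{V},\rv)$. Since $\sum_k\lambda_k^2\le\rho N$, the number $R$ of strong rows satisfies
\begin{equation}
R\le\epsilon N. \label{few}
\end{equation}
The weak rows form a model that satisfies (\ref{assume}) and has $\|\A_w\|^2\le1/\epsilon$. The unitary transformation therefore splits any matrix into a part of bounded norm and a part with few rows.

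We keep the likelihood of the weak rows and replace that of the strong rows by a linear term. For $\hv\in\mathbb{R}^N$ and $\sv\in\mathbb{R}^R$, define
\begin{align}
f(\hv)&=\log\int\exp\big(\hv^T\x-\tfrac12\|\rv_w-\A_w\x\|^2\big)\prod_ip_i(dx_i), \label{fdef}\\
J(\sv)&=f(\A_s^T\sv)-\sv^T\rv_s+\tfrac12\|\sv\|^2. \label{Jdef}
\end{align}
Let $\mu_{\sv}$ be the probability measure proportional to the integrand of (\ref{fdef}) at $\hv=\A_s^T\sv$. A sample from $\mu_{\sv}$ is an unbiased estimate of $\nabla f$. The linear stage (\ref{linear}), restricted to the strong rows, is then a stochastic proximal gradient step for the convex function $J$. Taking $\tau_x=1/\epsilon$ gives Algorithm 2. A similar auxiliary minimization is used for the large eigenvalues in \cite{klr}, where it is followed by rejection sampling.

\begin{algorithm}
\caption{Sampled UT-AMP with parameters $\epsilon,L,T$}
Unitary transform: form $(\A_s,\rv_s)$ and $(\A_w,\rv_w)$.

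Set $\bm{\tau}_p=\epsilon^{-1}\A_s\A_s^T\mathbf{1}$ and $\sv^0=\rv_s$.

For $t=0,1,\dots,2T$

1. $\x^t=\mathrm{Sweep}(\A_w^T\A_w,\ \A_w^T\rv_w+\A_s^T\sv^t,\ L)$

2. $\mathbf{p}=\A_s\x^t-\bm{\tau}_p\cdot\sv^t$

3. $\sv^{t+1}=(\rv_s-\mathbf{p})./(\bm{\tau}_p+\mathbf{1})$

Return $\hat\x=T^{-1}\sum_{t=T+1}^{2T}\x^t$.
\end{algorithm}

\textbf{Remarks}:
\begin{itemize}
\item Algorithm 2 differs from the UT-AMP of \cite{gx}: the variance $\tau_x$ is fixed, and sampling replaces the scalar denoiser. We make no claim about the unmodified algorithm.
\item The SVD and the split do not depend on $\y$, so they can be reused while $\A$ is unchanged.
\item A complex model whose symbols have independent real and imaginary parts is covered by its real representation.
\end{itemize}

\subsection{Convergence of Sampled UT-AMP}
There are absolute constants $\rho_0,c_0,C_0,C_1>0$ for which the following four theorems hold. We have not optimized them. Throughout, (\ref{assume}) is in force and
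\begin{equation*}
\delta=e^{-c_0/\rho}.
\end{equation*}

\begin{thm}\label{main}
Let $\delta\le\epsilon\le1/2$ and $L=\lceil C_0\log(1/\epsilon)\rceil$.

(a) For every $\y$, Algorithm 2 with $T=\lceil C_0(\kappa/\epsilon)\log(\kappa/\epsilon)\rceil$ satisfies
\begin{equation*}
\E\|\hat\x-\xm\|^2\le CN\epsilon\log(1/\epsilon).
\end{equation*}

(b) Let $(\x,\y)$ be drawn from (\ref{model}). If Algorithm 2 is run with $\sv^t$ held at $\mathbf{0}$ and $T=\lceil1/\epsilon\rceil$, then
\begin{equation*}
\E\|\hat\x-\x\|^2\le\E\|\xm-\x\|^2+CN\epsilon\log(1/\epsilon).
\end{equation*}
\end{thm}
\begin{proof}
See Appendix C.
\end{proof}

With $\epsilon=\delta$, the error per symbol is at most $e^{-c/\rho}$. The cost in (a) is polynomial in the size of $\A$ and in $1/\epsilon$. Part (b) uses $O(\epsilon^{-1}\log(1/\epsilon))$ sweeps in total, whatever the matrix and its size. The proof rests on the next two results.

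\begin{thm}\label{concave}
The logarithm of the density of $\y$ in (\ref{model}) differs from a concave function by at most $\delta N$, uniformly on $\mathbb{R}^M$.
\end{thm}
\begin{proof}
See Appendix A.
\end{proof}

\begin{thm}\label{gibbs}
For every $\y$, the law $\nu^L$ of $\mathrm{Sweep}(\A^T\A,\A^T\y,L)$ satisfies
\begin{equation}
\KL(\nu^L\|\mu)\le N\big(\kappa e^{-L/\Gamma}+\Gamma\delta\big),\qquad\Gamma=C\kappa^{C\rho}. \label{klbound}
\end{equation}
Moreover, every probability measure $\nu$ on $[-1,1]^N$ satisfies
\begin{equation}
\|\nu(\x)-\mu(\x)\|^2\le8\KL(\nu\|\mu)+32\delta N. \label{transport}
\end{equation}
\end{thm}
\begin{proof}
See Appendix B.
\end{proof}

The largest singular value enters (\ref{klbound}) only through the initial error and the small power $\kappa^{C\rho}$. Unlike the mixing results quoted in Section I, the bound has a floor. The last theorem shows that a floor of this order is unavoidable for every efficient algorithm.

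\begin{thm}\label{hard}
Fix $\rho\in(0,\rho_0]$ and let every $p_i$ be uniform on $\{-1,1\}$. Suppose that a randomized polynomial-time algorithm achieves $\E\|\hat\x-\xm\|^2\le e^{-C_1/\rho}N$ for all rational $\A,\y$ that satisfy (\ref{assume}) and $\kappa\le e^{C_1/\rho}$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{thm}
\begin{proof}
See Appendix D.
\end{proof}

\section{Conclusion}
For bounded priors and a per-symbol SNR $\rho$ below an absolute constant, a unitary transformation combined with Gibbs sweeps computes the MMSE estimate for any matrix up to $e^{-c/\rho}$ per symbol. For worst-case observations, the order of the exponent is optimal unless $\mathrm{NP}=\mathrm{RP}$. The best constant in the exponent, unbounded priors, and a matching lower bound for data drawn from the model remain open.

\appendices
\section{Proof of Theorem 2}
In the appendices, $c_0$ and $\rho_0$ are decreased finitely many times, so that quantities such as $C\sqrt{\delta}/\rho$ can be renamed $\delta$. Bounds proved earlier remain valid when this is done.

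Here $p=(p_i)$ may be any finite nonzero measures on $[-1,1]$. Put
\begin{equation*}
F(p,\y)=\log\int e^{-\|\y-\A\x\|^2/2}\prod_ip_i(dx_i).
\end{equation*}
With $p_{-i}$ denoting the model without symbol $i$, we have
\begin{equation}
F(p,\y)=\log\int e^{F(p_{-i},\,\y-x\av_i)}p_i(dx). \label{rec}
\end{equation}
We construct a function $\Ft$ that is concave in $\y$ and nearly satisfies (\ref{rec}) for an average $i$.

\subsection{Scalar estimates}
We drop the index $i$ for the moment. For $|\im\theta|\le1/10$ let
\begin{equation*}
K(\theta)=\log\int e^{\theta x}p(dx),\qquad q_\theta(x)=e^{\theta x-K(\theta)},\qquad\langle\phi\rangle_\theta=\int\phi\,q_\theta\,dp.
\end{equation*}
The first integral has positive real part, so $K$ is holomorphic. Write $\Cov_\theta(\phi,\phi')=\langle\phi\phi'\rangle_\theta-\langle\phi\rangle_\theta\langle\phi'\rangle_\theta$ and $\Var_\theta\phi=\Cov_\theta(\phi,\phi)$. Then $K'=\langle x\rangle_\theta$ and $K''=\Var_\theta x$. For real $\alpha,\alpha'$, complex $w$ with $|w|\le1/10$, and $|x|\le1$,
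\begin{equation}
|q_{\alpha+w}(x)/q_\alpha(x)-1|\le\frac{2|w|e^{|w|}}{2-e^{|w|}}\le3|w|,\qquad q_\alpha(x)/q_{\alpha'}(x)\le e^{2|\alpha-\alpha'|}. \label{ratio}
\end{equation}
Centering real functions $\phi,\phi'$ under $\langle\cdot\rangle_\alpha$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}
\begin{split}
|\langle\phi\rangle_{\alpha+w}-\langle\phi\rangle_\alpha|&\le3|w|(\Var_\alpha\phi)^{1/2},\\
|\Cov_{\alpha+w}(\phi,\phi')-\Cov_\alpha(\phi,\phi')|&\le4|w|(\Var_\alpha\phi\,\Var_\alpha\phi')^{1/2}.
\end{split}\label{cov}
\end{equation}

Fix a smooth odd function $\chi$ that equals the identity on $[-1/20,1/20]$, is constant for large arguments, and satisfies $|\chi|\le1/10$ and $0\le\chi'\le1$. Fix a smooth even function $P$ that vanishes on $[-1/40,1/40]$, with $P''\ge|\chi''|$ and $P''$ compactly supported. For $\theta=\alpha+\iota\beta\in\mathbb{C}$ define
\begin{equation*}
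\hat\theta=\alpha+\iota\chi(\beta),\qquad\psi(\theta)=\re K(\hat\theta)-P(\beta).
\end{equation*}
Thus $\psi=\re K$ when $|\beta|\le1/40$. Every derivative of $\psi$ of positive order is bounded, uniformly in $p$. By (\ref{cov}), $\re K''(\hat\theta)\ge0.6\Var_\alpha x$ and $|\im K'(\hat\theta)|\le1$. Hence
\begin{equation}
\psi_{\alpha\alpha}=\re K''\ge0,\qquad
\psi_{\beta\beta}=-\chi'^2\re K''-\chi''\im K'-P''\le-0.6\,\chi'^2\Var_\alpha x. \label{saddle}
\end{equation}

\subsection{The surrogate and its diffusion}
For $\z=\uv+\iota\vv\in\mathbb{C}^M$ and $t\in[0,1]$, let the real function $\Phi(t,\z)$ solve
\begin{equation}
\partial_t\Phi+\tfrac12\Delta_{\uv}\Phi+\Delta_{\vv}\Phi=Q(\nabla\Phi),\qquad\Phi(1,\z)=\sum_j\psi_j(\av_j^T\z), \label{pde}
\end{equation}
where $Q(\nabla\Phi)=\frac12(\|\nabla_{\uv}\Phi\|^2-\|\nabla_{\vv}\Phi\|^2)$. Define
\begin{equation*}
\Ft(p,\y)=\Phi(0,\y)-\tfrac12\|\y\|^2.
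\end{equation*}
Equation (\ref{pde}) is uniformly parabolic in reversed time. The maximum principle bounds $\nabla\Phi$ by the terminal gradient, so $Q$ may be truncated. Duhamel's formula then gives a unique smooth solution with bounded spatial derivatives of all positive orders, depending smoothly on parameters of the terminal value. These bounds depend on $\A$ and are used only to justify differentiation and It\^o's formula. By uniqueness, $\Phi$ is even in $\vv$.

Let $\mathbf{W},\mathbf{W}'$ be independent standard Brownian motions in $\mathbb{R}^M$, and consider
\begin{equation*}
d\z_t=-\mv_t\,dt+d\mathbf{W}_t+\iota\sqrt2\,d\mathbf{W}'_t,\qquad
\mv_t=(\nabla_{\uv}\Phi-\iota\nabla_{\vv}\Phi)(t,\z_t),\qquad\z_0=\y.
\end{equation*}
Its generator is $\mathcal{L}=\frac12\Delta_{\uv}+\Delta_{\vv}-\nabla_{\uv}\Phi^T\nabla_{\uv}+\nabla_{\vv}\Phi^T\nabla_{\vv}$. Differentiating (\ref{pde}) shows that $\partial_t+\mathcal{L}$ annihilates each first derivative of $\Phi$, in space or in a parameter. These derivatives are therefore martingales along $\z_t$. With $\E_t$ denoting expectation given the past at time $t$, and $\theta_j=\alpha_j+\iota\beta_j=\av_j^T\z_1$, we get
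\begin{equation*}
\mv_t=\E_t\mv_1,\qquad\mv_1=\sum_j\av_j(\partial_\alpha\psi_j-\iota\partial_\beta\psi_j)(\theta_j).
\end{equation*}
Let a dot denote the derivative, at fixed noise, with respect to the state at time $t$ or to a parameter. After time $t$, $\dot\mv$ is a bounded martingale and the time derivative of $\dot\z$ is $-\dot\mv$. The product rule gives
\begin{equation}
\E_t\re(\dot\z_1^H\dot\mv_1)=\re(\dot\z_t^H\dot\mv_t)-\E_t\int_t^1\|\dot\mv_{t'}\|^2dt'. \label{energy}
\end{equation}
The same identity holds for complex linear combinations of such pairs $(\dot\z,\dot\mv)$.

\begin{lem}\label{flow}
The function $\Ft$ is concave in $\y$. At fixed noise, $\z_1$ is a $1$-Lipschitz function of $\z_t$. For every real $l$-Lipschitz function $\phi$,
\begin{equation}
\E_t\exp\big(\phi(\z_1)-\E_t\phi(\z_1)\big)\le e^{l^2}. \label{subg}
\end{equation}
\end{lem}
\begin{proof}
Start the diffusion at any $(t,\z)$ and differentiate in any direction $\dot\z_t$. The mixed derivatives of $\psi_j$ cancel, so (\ref{saddle}) gives
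\begin{equation*}
\re(\dot\z_1^H\dot\mv_1)=\sum_j\big(\psi_{j,\alpha\alpha}\dot\alpha_j^2-\psi_{j,\beta\beta}\dot\beta_j^2\big)\ge0.
\end{equation*}
By (\ref{energy}) and Jensen's inequality, $\re(\dot\z_t^H\dot\mv_t)\ge(1-t)\|\dot\mv_t\|^2$. For $t=0$ and real directions this yields $\nabla_{\uv}^2\Phi(0,\cdot)\preceq\mathbf{I}$, which is the concavity. It also shows that $\|\dot\z\|$ is nonincreasing in time, which is the Lipschitz property. Consequently $\E_t\phi(\z_1)$ is an $l$-Lipschitz function of $\z_t$. As a martingale it has quadratic variation at most $2l^2$, and (\ref{subg}) follows.
\end{proof}

Because $\z_0$ is real, the law of the process is invariant under conjugation. Hence $\bar\theta_j=\E\theta_j$ is real. Define the event $\mathcal{G}_j$ and the measure $\pi_j$ by
\begin{equation*}
\mathcal{G}_j=\{|\theta_j-\bar\theta_j|<1/40\},\qquad\pi_j(dx)=\E\big[q_{\hat\theta_j}(x)\big]p_j(dx).
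\end{equation*}
Here and below, $q$ and $\langle\cdot\rangle$ refer to the prior of the symbol in question. By (\ref{ratio}) and (\ref{subg}), $\pi_j$ is a probability measure and
\begin{equation}
\Pr(\mathcal{G}_j^c)\le\delta,\qquad c\,q_{\bar\theta_j}\le\frac{d\pi_j}{dp_j}\le C\,q_{\bar\theta_j}. \label{good}
\end{equation}

\subsection{Fixing one symbol}
\begin{lem}\label{pin}
Define $e_i(x)=\Ft(p_{-i},\y-x\av_i)-\Ft(p,\y)-\log\frac{d\pi_i}{dp_i}(x)$. Then
\begin{equation*}
|e_i(x)|\le C\rho\quad\text{for }|x|\le1,\qquad\sum_i\pi_i(|e_i|)\le\delta N.
\end{equation*}
\end{lem}
\begin{proof}
\textbf{Step 1}: \emph{The flow is nearly holomorphic on average.} Fix $t$, regard $\theta_j$ as a function of $\z_t=\uv+\iota\vv$ and the later noise, and put $\dv_j=\nabla_{\vv}\theta_j-\iota\nabla_{\uv}\theta_j$. Lemma \ref{flow} gives
\begin{equation}
\|\nabla_{\uv}\theta_j\|^2+\|\nabla_{\vv}\theta_j\|^2\le2\rho. \label{rowbound}
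\end{equation}
Apply $\partial_{v_k}-\iota\partial_{u_k}$ to $(\z,\mv)$. The resulting pair has $\dot\z_t=\mathbf{0}$, so $\E\re(\dot\z_1^H\dot\mv_1)\le0$ by (\ref{energy}). The quantity $\re(\dot\z_1^H\dot\mv_1)$ is a sum over symbols $j$. On $\mathcal{G}_j$ the function $\partial_\alpha\psi_j-\iota\partial_\beta\psi_j$ equals the holomorphic function $K_j'$ near $\theta_j$, so the $j$-th term is $\re K_j''(\theta_j)|d_{jk}|^2$. Off $\mathcal{G}_j$ its modulus is at most $C(|\partial_{u_k}\theta_j|^2+|\partial_{v_k}\theta_j|^2)$. Summing over $k$ and using (\ref{good}) and (\ref{rowbound}), we obtain
\begin{equation}
\sum_j\E\big[1_{\mathcal{G}_j}\re K_j''(\theta_j)\|\dv_j\|^2\big]\le C\rho\,\delta N. \label{cr}
\end{equation}
The norm of $\A$ does not appear in this estimate.

\textbf{Step 2}: \emph{Comparison of two solutions.} Fix $i$ and $x$. Let $\Phi_{-i}$ solve (\ref{pde}) without symbol $i$, and set
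\begin{equation*}
\Phi^x(t,\z)=\Phi_{-i}(t,\z-(1-t)x\av_i)+x\av_i^T\uv-\tfrac12(1-t)x^2\|\av_i\|^2.
\end{equation*}
Substitution shows that $\Phi^x$ solves (\ref{pde}) with $\psi_i(\theta)$ replaced by $x\re\theta$, and that $\Phi^x(0,\y)-\|\y\|^2/2=\Ft(p_{-i},\y-x\av_i)$. Subtracting the two equations gives
\begin{equation}
(\partial_t+\mathcal{L})(\Phi^x-\Phi)=Q(\nabla(\Phi^x-\Phi)). \label{diff}
\end{equation}
Let $Y(t,\z)=\E[q_{\hat\theta_i}(x)\,|\,\z_t=\z]$. By (\ref{ratio}), $\re Y\ge0.7\,\E_tq_{\alpha_i}(x)$, so $\log Y$ is well defined. Since $\partial_\theta q_\theta=(x-K')q_\theta$, (\ref{rowbound}) gives $\|\nabla\log Y\|\le C\sqrt\rho$. Write
\begin{equation*}
\mathbf{g}=\nabla_{\uv}\log Y,\qquad\nabla_{\vv}\log Y=\iota\mathbf{g}+\bm{\zeta}.
\end{equation*}
As $(\partial_t+\mathcal{L})Y=0$, we have
\begin{equation*}
(\partial_t+\mathcal{L})\log|Y|=-\re\big[\tfrac12\mathbf{g}^T\mathbf{g}+(\iota\mathbf{g}+\bm{\zeta})^T(\iota\mathbf{g}+\bm{\zeta})\big].
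\end{equation*}
When $\bm{\zeta}=\mathbf{0}$, both this expression and $Q(\nabla\log|Y|)$ equal $\frac12\re(\mathbf{g}^T\mathbf{g})$. In general, therefore,
\begin{equation}
(\partial_t+\mathcal{L})\log|Y|=Q(\nabla\log|Y|)-\mathcal{R},\qquad|\mathcal{R}|\le C\sqrt\rho\,\|\bm{\zeta}\|\le C\rho. \label{resid}
\end{equation}
Let $G=\Phi^x-\Phi-\log|Y|$. Then $G(0,\y)=e_i(x)$ and $G(1,\z_1)=P(\beta_i)\ge0$. By (\ref{diff}) and (\ref{resid}),
\begin{equation*}
(\partial_t+\mathcal{L}')G=Q(\nabla G)+\mathcal{R},\qquad
\mathcal{L}'=\mathcal{L}-(\nabla_{\uv}\log|Y|)^T\nabla_{\uv}+(\nabla_{\vv}\log|Y|)^T\nabla_{\vv}.
\end{equation*}
Since $|Q(\nabla G)|\le\frac12\|\nabla_{\uv}G\|^2+\|\nabla_{\vv}G\|^2$, it follows that $(\partial_t+\mathcal{L}')e^{\pm G}\ge-|\mathcal{R}|e^{\pm G}$. With $\E'$ denoting expectation for the diffusion generated by $\mathcal{L}'$, It\^o's formula gives
\begin{equation*}
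e^{|e_i(x)|}\le\E'\exp\Big(P(\beta_i)+\int_0^1|\mathcal{R}|\,dt\Big).
\end{equation*}
The two diffusions have the same nondegenerate noise, and their drifts differ by at most $C\sqrt\rho$. By Girsanov's theorem, the density of the new law with respect to the original one has $L^2$ norm at most $C$. Also $\E(e^{P(\beta_i)}-1)^2\le\delta$, by (\ref{subg}), because $P$ grows linearly and $P(\beta_i)=0$ on $\mathcal{G}_i$. Subtracting one from both sides and using the Cauchy--Schwarz inequality, we find
\begin{equation}
e_i(x)^2\le C\delta+C\int_0^1\E\mathcal{R}^2dt\le C\delta+C\int_0^1\E\|\bm{\zeta}\|^2dt. \label{esq}
\end{equation}
The first of these inequalities and (\ref{resid}) prove $|e_i(x)|\le C\rho$.

\textbf{Step 3}: \emph{Averaging.} We have $Y\bm{\zeta}=\E_t[(\nabla_{\vv}-\iota\nabla_{\uv})q_{\hat\theta_i}(x)]$. On $\mathcal{G}_i$ the integrand equals $q_{\theta_i}(x)(x-K_i'(\theta_i))\dv_i$. Off $\mathcal{G}_i$ its norm is at most $Cq_{\alpha_i}(x)$. The function $\log q_{\alpha_i}(x)$ is $2\sqrt\rho$-Lipschitz in $\z_1$, so (\ref{subg}) and Jensen's inequality give $\E_tq_{\alpha_i}^2\le C(\E_tq_{\alpha_i})^2\le C|Y|^2$. By the conditional Cauchy--Schwarz inequality,
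\begin{equation*}
\E\|\bm{\zeta}\|^2\le C\,\E\big[1_{\mathcal{G}_i}|x-K_i'(\theta_i)|^2\|\dv_i\|^2\big]+C\delta.
\end{equation*}
On $\mathcal{G}_i$, (\ref{cov}) and (\ref{good}) give
\begin{equation*}
\int|x-K_i'(\theta_i)|^2\pi_i(dx)\le C\Var_{\bar\theta_i}x\le C\re K_i''(\theta_i).
\end{equation*}
Integrate (\ref{esq}) against $\pi_i$, sum over $i$ and apply (\ref{cr}). This gives $\sum_i\pi_i(e_i^2)\le C\delta N$, and hence $\sum_i\pi_i(|e_i|)\le C\sqrt\delta N$. Renaming $\delta$ completes the proof.
\end{proof}

\subsection{Completion of the proof}
Let $E_N$ be the supremum of $|F-\Ft|$ over all models with $N$ symbols that satisfy (\ref{assume}), and over all $\y$. Then $E_0=0$. For any such model and any $\y$, Lemma \ref{pin} provides an $i$ with $\pi_i(|e_i|)\le\delta$. Using this $i$ in (\ref{rec}),
\begin{equation*}
|F(p,\y)-\Ft(p,\y)|\le E_{N-1}+|\log\pi_i(e^{e_i})|\le E_{N-1}+C\delta.
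\end{equation*}
So $E_N\le C\delta N$. After renaming $\delta$,
\begin{equation}
|F(p,\y)-\Ft(p,\y)|\le\delta N. \label{close}
\end{equation}
For probability priors, $F$ is the log-density of $\y$ up to an additive constant. Theorem \ref{concave} follows from Lemma \ref{flow}.

\section{Proof of Theorem 3}
\subsection{Dependence on the priors}
\begin{lem}\label{second}
There is $\gamma=1+C\rho\le2$ with the following property. Let the priors be $e^{\phi_i}p_i$, where the real functions $\phi_i(x)$ depend smoothly on a scalar $h$ and are bounded, together with their $h$-derivatives, uniformly in $x$. With dots denoting $h$-derivatives and $\pi_i$ evaluated at the current $h$,
\begin{equation*}
\frac{d\Ft}{dh}=\sum_i\pi_i(\dot\phi_i),\qquad
\frac{d^2\Ft}{dh^2}\le\sum_i\big(\pi_i(\ddot\phi_i)+\gamma\Var_{\pi_i}\dot\phi_i\big).
\end{equation*}
\end{lem}
\begin{proof}
We omit the index $i$ inside sums. The martingale property gives $d\Ft/dh=\E\sum\psi_h$, and $\psi_h=\re\langle\dot\phi\rangle_{\hat\theta}$. This is the first claim. Differentiating again, and applying (\ref{energy}) with $\dot\z_0=\mathbf{0}$, we obtain
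\begin{align*}
d^2\Ft/dh^2&=\E\sum(\psi_{hh}+\psi_{h\alpha}\dot\alpha+\psi_{h\beta}\dot\beta),\\
0&\ge\E\sum(\psi_{\alpha\alpha}\dot\alpha^2-\psi_{\beta\beta}\dot\beta^2+\psi_{h\alpha}\dot\alpha-\psi_{h\beta}\dot\beta).
\end{align*}
Subtracting the second line from the first and using $\psi_{\alpha\alpha}\ge0$ gives
\begin{equation*}
d^2\Ft/dh^2\le\E\sum(\psi_{hh}+2\psi_{h\beta}\dot\beta+\psi_{\beta\beta}\dot\beta^2).
\end{equation*}
Here $\psi_{hh}=\re\langle\ddot\phi\rangle_{\hat\theta}+\re\Var_{\hat\theta}\dot\phi$ and $\psi_{h\beta}=-\chi'\im\Cov_{\hat\theta}(x,\dot\phi)$. By (\ref{cov}), (\ref{saddle}) and completion of the square, the last two terms add up to at most $C\beta^2\Var_\alpha\dot\phi$. Next, (\ref{cov}) also gives
\begin{equation*}
\Var_\pi\dot\phi=\E\re\big[\Var_{\hat\theta}\dot\phi+(\langle\dot\phi\rangle_{\hat\theta}-\pi(\dot\phi))^2\big]\ge\E\re\Var_{\hat\theta}\dot\phi-9\,\E[\beta^2\Var_\alpha\dot\phi].
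\end{equation*}
Finally, by (\ref{ratio}), (\ref{subg}) and (\ref{good}),
\begin{equation*}
\E[\beta^2\Var_\alpha\dot\phi]\le\E\big[\beta^2e^{2|\alpha-\bar\theta|}\big]\Var_{\bar\theta}\dot\phi\le C\rho\Var_\pi\dot\phi.\qedhere
\end{equation*}
\end{proof}

From now on the $p_i$ are probability measures. Let $\nu$ be a law with marginals $\nu_i$ and $\KL(\nu\|\mu)<\infty$. The variational formula for relative entropy and (\ref{close}) give, for bounded $\phi_i$,
\begin{equation}
\sum_i\nu_i(\phi_i)\le\KL(\nu\|\mu)+2\delta N+\Ft((e^{\phi_i}p_i),\y)-\Ft(p,\y). \label{dv}
\end{equation}
Take $\phi_i=w_ix$. By Lemma \ref{second}, the last difference is at most $\sum_i(w_i\pi_i(x)+w_i^2)$. Optimizing over the $w_i$ gives
\begin{equation*}
\sum_i(\nu_i(x)-\pi_i(x))^2\le4\KL(\nu\|\mu)+8\delta N.
\end{equation*}
Applying this to $\nu$ and to $\mu$ proves (\ref{transport}).

Next, following \cite{ei}, let $\pi_i(e^{\gamma\phi_i})=1$ for every $i$ and consider the path $\phi_i^h=\gamma^{-1}\log(1-h+he^{\gamma\phi_i})$, $0\le h\le1$. It satisfies $\ddot\phi_i^h=-\gamma(\dot\phi_i^h)^2$. By Lemma \ref{second}, $\Ft$ is concave along this path and has zero derivative at $h=0$. So the last difference in (\ref{dv}) is nonpositive. Taking the supremum over such $\phi_i$ gives
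\begin{equation}
\sum_i\KL(\nu_i\|\pi_i)\le\gamma\big(\KL(\nu\|\mu)+2\delta N\big). \label{entind}
\end{equation}

\subsection{From all symbols to a sparse set}
For a set $S$ of symbols, let $\KL_S$ be the relative entropy of $\nu(\x_S|\x_{S^c})$ with respect to $\mu(\x_S|\x_{S^c})$, averaged under $\nu$. Let $\overline{\KL}_k$ be its average over all sets of size $k$, and put $\mathcal{D}=\sum_i\KL_{\{i\}}$.

Write $U(\x)=\|\y-\A\x\|^2/2$ and define
\begin{equation*}
D(\nu)=\KL(\nu\|\mu)+\Ft-F=\KL\Big(\nu\,\Big\|\,\prod_ip_i\Big)+\nu(U)+\Ft.
\end{equation*}
Fixing some symbols gives a smaller model of the same kind, and $D$ of a conditional law is taken in that model. By the chain rule,
\begin{equation*}
D(\nu)-\int D(\nu(\cdot|x_i))\,\nu_i(dx_i)=\KL(\nu_i\|\pi_i)-\nu_i(e_i).
\end{equation*}
Since $|e_i|\le C\rho$, the variational formula gives
\begin{equation*}
\nu_i(|e_i|)\le\rho\KL(\nu_i\|\pi_i)+\rho\log\pi_i(e^{|e_i|/\rho})\le\rho\KL(\nu_i\|\pi_i)+C\pi_i(|e_i|).
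\end{equation*}
Let $D_k$ be the expectation of $D$ when a uniformly random set of $k$ symbols is left free and the others are fixed according to $\nu$. By (\ref{close}), $|D_k-\overline{\KL}_k|\le\delta k$. Apply the last two displays, Lemma \ref{pin} and (\ref{entind}) in each model with $k$ free symbols. With $\eta=C\rho\le1/2$, this gives
\begin{equation*}
D_k-D_{k-1}\le(1+\eta)D_k/k+C\delta.
\end{equation*}
Thus the nonnegative numbers $d_k=D_k/k+C\delta/\eta$ satisfy $(k-1-\eta)d_k\le(k-1)d_{k-1}$ for $k\ge2$. Multiplying these inequalities and renaming $\delta$, we find for $1\le k\le N$
\begin{equation}
\KL(\nu\|\mu)/N\le C(N/k)^{2\eta}\big(\overline{\KL}_k/k+\delta\big). \label{down}
\end{equation}

\begin{lem}\label{sparse}
If $0<\omega\le1/\kappa$ and $k=\lceil\omega N\rceil$, then $\overline{\KL}_k/k\le\mathcal{D}/N+C\sqrt{\omega\kappa}$.
\end{lem}
\begin{proof}
The case $k=1$ is immediate, so let $k\ge2$. Fix $S$, and let $\B$ be the principal submatrix of $\Hm=\A^T\A$ on $S$ with its diagonal set to zero. For $\x'$ agreeing with $\x$ outside $S$, the difference $U(\x')-U(\x)$ is the sum of the changes caused by the single symbols, plus $\frac12(\x'-\x)_S^T\B(\x'-\x)_S$. Moreover,
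\begin{equation*}
\KL_S=\E_\nu\KL\Big(\nu(\x_S|\x_{S^c})\,\Big\|\,\prod_{i\in S}p_i\Big)+\E_\nu\log\int e^{U(\x)-U(\x')}\prod_{i\in S}p_i(dx'_i).
\end{equation*}
By the chain rule and convexity, the first term is at most $\sum_{i\in S}\E_\nu\KL(\nu(x_i|\x_{-i})\|p_i)$. Hence
\begin{equation}
\KL_S\le\sum_{i\in S}\KL_{\{i\}}+\E_\nu\log\E'\exp\big(-\tfrac12(\x'-\x)_S^T\B(\x'-\x)_S\big), \label{block}
\end{equation}
where under $\E'$ the $x_i'$ are independent with laws $\mu(x_i|\x_{-i})$.

Write $x_i'-x_i=w_i+\xi_i$, where $w_i=\E'x_i'-x_i\in[-2,2]$ does not depend on $S$. The $\xi_i$ are independent, centered and $1$-subgaussian. The negative part $\B_-$ of $\B$ satisfies $\mathbf{0}\preceq\B_-\preceq\rho\mathbf{I}$. Linearizing the square with a Gaussian vector gives $\E'\exp(\bm{\xi}^T\B_-\bm{\xi})\le\det(\mathbf{I}-2\B_-)^{-1/2}\le e^{2\tr\B_-}$. The logarithm in (\ref{block}) is therefore at most
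\begin{equation*}
\mathbf{w}_S^T\B_-\mathbf{w}_S+2\tr\B_-\le2\sqrt{k}\big(\|\B\mathbf{w}_S\|+\|\B\|_F\big).
\end{equation*}
Now average over $S$. Given $i\in S$, another index lies in $S$ with probability at most $2\omega$, and two others do with probability at most $4\omega^2$. The off-diagonal part of $\Hm$ has norm at most $\kappa$, and $\sum_jH_{ij}^2\le\kappa H_{ii}\le\kappa$. Expanding the squares gives
\begin{equation*}
\E_S\|\B\|_F^2\le2k\omega\kappa,\qquad\E_S\|\B\mathbf{w}_S\|^2\le Ck(\omega^2\kappa^2+\omega\kappa).
\end{equation*}
The lemma follows from Jensen's inequality.
\end{proof}

\subsection{Completion of the proof}
Take $\omega=\delta^2/\kappa$. Since $\eta=C\rho$ and $\delta=e^{-c_0/\rho}$, we have $\omega^{-2\eta}\le C\kappa^{C\rho}$. By (\ref{down}) and Lemma \ref{sparse},
\begin{equation*}
\KL(\nu\|\mu)\le\Gamma(\mathcal{D}+\delta N),\qquad\Gamma=C\kappa^{C\rho}\ge1.
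\end{equation*}
Redrawing symbol $i$ lowers $\KL(\nu\|\mu)$ by exactly $\KL_{\{i\}}$. By convexity, a uniformly chosen update lowers it by at least $\mathcal{D}/N$. The new value is thus at most $(1-1/(\Gamma N))\KL(\nu\|\mu)+\delta$. The posterior is proportional to $e^{-\|\A\x\|^2/2}$ times the initial law of Algorithm 1, so the initial relative entropy is at most $\kappa N/2$. Iterating $LN$ times gives (\ref{klbound}).

\section{Proof of Theorem 1}
The measure $\mu_{\sv}$ is the posterior of a model with matrix $\A_w$ and tilted priors. This model satisfies (\ref{assume}), and $1+\|\A_w\|^2\le2/\epsilon\le2e^{c_0/\rho}$. Its constant $\Gamma$ in Theorem \ref{gibbs} is therefore bounded by an absolute constant. If $C_0$ is large enough, the law $\nu_t$ of $\x^t$ given the past satisfies
\begin{equation}
\KL(\nu_t\|\mu_{\sv^t})\le C\epsilon N. \label{inner}
\end{equation}
Apply (\ref{transport}) in this model twice, to $\nu_t$ and to $\mu$. The vectors $\x^t-\nu_t(\x)$ are martingale differences with mean square at most $N$. It follows that
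\begin{equation}
\E\|\hat\x-\xm\|^2\le\frac{CN}{T}+C\epsilon N+\frac{C}{T}\sum_{t=T+1}^{2T}\E\KL(\mu\|\mu_{\sv^t}). \label{total}
\end{equation}
It remains to bound the last term, which vanishes if $R=0$. Let $R\ge1$.

\textbf{Part (b)}: Averaged over the data, $\KL(\mu\|\mu_{\mathbf{0}})$ is the conditional mutual information $I(\x;\rv_s|\rv_w)$. The prior covariance is at most $\mathbf{I}$. The Gaussian entropy bound, concavity of the logarithm and (\ref{few}) give
\begin{equation*}
I(\x;\rv_s|\rv_w)\le\frac12\sum_{k\ \mathrm{strong}}\log(1+\lambda_k^2)\le\frac R2\log\Big(1+\frac NR\Big)\le CN\epsilon\log(1/\epsilon).
\end{equation*}
The claim follows from (\ref{total}) and the orthogonality of $\x-\xm$ and $\hat\x-\xm$.

\textbf{Part (a)}: Write $F(\rv')$ and $\Ft(\rv')$ for the functions of Appendix A for the transformed model, with strong observations $\rv'$ and with $\rv_w$ fixed. Direct calculation gives
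\begin{equation}
J(\sv)-F(\rv_s)=\KL(\mu\|\mu_{\sv})+\tfrac12\E_\mu\|\rv_s-\A_s\x-\sv\|^2\ge\KL(\mu\|\mu_{\sv}). \label{gap}
\end{equation}

We first show that $\min J$ is close to $F(\rv_s)$. Choose $\sv=-\nabla\Ft(\rv_s)$. By concavity and (\ref{close}),
\begin{equation*}
F(\rv')+\sv^T\rv'\le F(\rv_s)+\sv^T\rv_s+2\delta N\qquad\text{for all }\rv'.
\end{equation*}
Draw $\x\sim\mu_{\sv}$ and add a standard Gaussian vector to $\A_s\x+\sv$. The density of the sum at $\rv'$ is
\begin{equation*}
(2\pi)^{-R/2}\exp\big(F(\rv')+\sv^T\rv'-f(\A_s^T\sv)-\tfrac12\|\sv\|^2\big)\le(2\pi)^{-R/2}e^{F(\rv_s)-J(\sv)+2\delta N}.
\end{equation*}
This is a lower bound on its differential entropy. Its coordinates have variances $1+\lambda_k^2v_k\le(1+\lambda_k^2)(1+v_k)$, where $v_k=\Var((\mathbf{V}\x)_k)$ and $\sum_kv_k\le N$. Comparing with the Gaussian upper bound on the entropy yields
\begin{equation}
\min J-F(\rv_s)\le2\delta N+\frac R2+R\log\Big(1+\frac NR\Big)\le CN\epsilon\log(1/\epsilon). \label{mingap}
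\end{equation}

Next we show that the iteration nearly minimizes $J$. Let $\sv^*$ be the minimizer, and put $\hv^t=\A_s^T\sv^t$, $\hv^*=\A_s^T\sv^*$ and $u_t=\E\|\hv^t-\hv^*\|^2$. Lines 2 and 3 say that $\sv^{t+1}$ minimizes the quadratic function
\begin{equation*}
\sv^T(\A_s\x^t-\rv_s)+\tfrac12\|\sv\|^2+\tfrac1{2\epsilon}\|\A_s^T\sv-\hv^t\|^2.
\end{equation*}
Expanding this function around $\sv^{t+1}$ and evaluating it at $\sv^*$ gives
\begin{align*}
J(\sv^{t+1})-J(\sv^*)={}&f(\hv^{t+1})-f(\hv^*)+(\hv^*-\hv^{t+1})^T\x^t-\tfrac12\|\sv^*-\sv^{t+1}\|^2\\
&+\tfrac1{2\epsilon}\big(\|\hv^*-\hv^t\|^2-\|\hv^*-\hv^{t+1}\|^2-\|\hv^{t+1}-\hv^t\|^2\big).
\end{align*}
The function $f$ is $\sqrt N$-Lipschitz and $\|\x^t\|\le\sqrt N$. Replacing $\hv^{t+1}$ by $\hv^t$ in the first line therefore costs at most $2\sqrt N\|\hv^{t+1}-\hv^t\|\le2\epsilon N+\|\hv^{t+1}-\hv^t\|^2/(2\epsilon)$. By the variational formula and (\ref{inner}),
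\begin{equation*}
(\hv^*-\hv^t)^T\nu_t(\x)\le f(\hv^*)-f(\hv^t)+C\epsilon N.
\end{equation*}
Since $\|\A_s\|^2\le\kappa$, we conclude that
\begin{equation}
0\le\E J(\sv^{t+1})-J(\sv^*)\le\frac{u_t-u_{t+1}}{2\epsilon}-\frac{u_{t+1}}{2\kappa}+C\epsilon N. \label{outer}
\end{equation}
The optimality condition $\sv^*=\rv_s-\A_s\nabla f(\hv^*)$ gives $u_0\le\kappa^2N$. By (\ref{outer}), $(1+\epsilon/\kappa)u_{t+1}\le u_t+C\epsilon^2N$, so the choice of $T$ ensures $u_T\le C\epsilon\kappa N$. Summing (\ref{outer}) over $T\le t<2T$ gives
\begin{equation*}
\frac1T\sum_{t=T+1}^{2T}\E J(\sv^t)-\min J\le\frac{C\kappa N}{T}+C\epsilon N\le C\epsilon N.
\end{equation*}
Together with (\ref{total}), (\ref{gap}) and (\ref{mingap}), this proves part (a).

\section{Proof of Theorem 4}
We use the following result \cite{ak}: there is a constant $c_*>0$ such that it is NP-hard to approximate the maximum cut $\mathrm{MC}$ of a cubic graph on $n$ vertices within $c_*n$. The reduction amplifies the small periodic ripple of a Gaussian-smoothed lattice, the effect behind the smoothing parameter of \cite{mr}.

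Choose a rational $a>0$ with $\rho/8\le a^2\le\rho/2$. Put $\omega=e^{-\pi^2/(2a^2)}$ and $\ell=\lceil3/\omega\rceil$. Then $\ell\le e^{C/\rho}$, and $\ell$ is large when $\rho_0$ is small.

\subsection{Construction}
Give each vertex $v$ a block of $\ell^3$ symbols, and let $z_v\in[-1,1]$ be their average. The model has two kinds of rows.
\begin{itemize}
\item For each edge $uv$, one row measures $\ell^2(z_u+z_v)$ and has observation $0$.
\item For each vertex $v$ and each sign, $\ell^6$ rows measure $aX\pm az_v/2$ and have observation $a$. Here $X$ is the sum of $n_0=2\ell^7$ further symbols that are private to the row.
\end{itemize}
A private symbol has squared column norm $a^2$, and a block symbol has $3/\ell^2+a^2/2\le a^2$. There are $N\le5\ell^{13}n$ symbols. All entries are at most one in modulus, and each row and column has at most $\ell^C$ nonzero entries. Hence $\kappa\le\ell^C$, and changing one symbol changes $U(\x)=\|\y-\A\x\|^2/2$ by at most $\ell^C$.

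Averaging over the private symbols gives vertex $v$ the weight $e^{W(z_v)}$, where
\begin{equation*}
W(z)=\ell^6\log\big[\varphi(a+az/2)\varphi(a-az/2)\big],\qquad\varphi(t)=\E e^{-(t-aX)^2/2}.
\end{equation*}
For every integer $k$, $1-2k^2/n_0\le\Pr(X=2k)/\Pr(X=0)\le1$. So for $|t|\le2a$, $\varphi(t)$ equals $\Pr(X=0)\sum_ke^{-(t-2ak)^2/2}$ up to a relative error $C/(a^2n_0)\le C\ell^{-6}$. By Poisson summation, at $t=a\pm az/2$ this sum is a constant multiple of
\begin{equation*}
\vartheta(z)=1+2\sum_{j\ge1}(-1)^j\omega^{j^2}\cos(\pi jz/2).
\end{equation*}
Since $\cos(\pi z/2)\ge1-|z|$ and $\omega$ is small,
\begin{equation*}
\vartheta(z)-\vartheta(1)\le\Big(-2\omega+\pi\sum_{j\ge2}j\omega^{j^2}\Big)(1-|z|)\le-\frac\omega2(1-z^2).
\end{equation*}
Using $0<\vartheta\le2$ and $\ell^6\omega\ge3\ell^4$, we obtain
\begin{equation*}
W(z)\le W(1)-\tfrac32\ell^4(1-z^2)+C.
\end{equation*}
The logarithm of the total weight of a configuration of the blocks therefore satisfies
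\begin{equation*}
\sum_vW(z_v)-\frac{\ell^4}2\sum_{uv}(z_u+z_v)^2\le n\Big(W(1)-\frac32\ell^4\Big)-\ell^4\sum_{uv}z_uz_v+Cn.
\end{equation*}
When all $z_v=\pm1$, equality holds without the term $Cn$. The multilinear function $-\sum_{uv}z_uz_v$ attains its maximum $2\mathrm{MC}-3n/2$ at such a point. Each configuration of the blocks has prior probability $2^{-\ell^3n}$, so
\begin{equation}
\big|F(p,\y)-n(W(1)-3\ell^4)-2\ell^4\mathrm{MC}\big|\le C\ell^3n. \label{cut}
\end{equation}
The number $W(1)$ depends only on $a$. An estimate of $F$ within $Cn$ thus gives $\mathrm{MC}$ within $Cn/\ell\le c_*n$.

\subsection{From MMSE estimates to the evidence}
Let $g(h)=\log\big(2^{-N}\sum_{\x}e^{-U(\x)+h\mathbf{1}^T\x}\big)$, so that $g(0)=F(p,\y)$. Append, for each symbol, a row that measures $ax_i$ and has observation $h/a$. The enlarged model has squared column norms at most $2a^2\le\rho$ and $\kappa\le e^{C_1/\rho}$. Its MMSE estimate satisfies $\mathbf{1}^T\xm=g'(h)$.

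Choose an integer $h_1\le\ell^C$ such that $2h_1$ exceeds the largest one-symbol change of $U$ by $\log(N/n)$. Then $g(h_1)$ is within $n$ of the computable number $h_1N-U(\mathbf{1})-N\log2$. The function $g'$ is nondecreasing and bounded by $N$ in modulus. A Riemann sum with step $n/N$ therefore approximates $g(h_1)-g(0)$ within $2n$, and it has at most $\ell^C$ terms.

Replace each value of $g'$ by $\mathbf{1}^T\hat\x$, computed by the assumed algorithm. The expected additional error is at most $h_1Ne^{-C_1/(2\rho)}$, which is at most $n$ if $C_1$ is large enough. By Markov's inequality, we obtain $F$ within $6n$ with probability at least $2/3$. By (\ref{cut}), this implies $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.

\end{document}
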